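# The All-or-Nothing Query Trade-off of Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic finite automaton with $n$ states over $k$ letters can be learned from about $kn^2$ membership queries and $n$ equivalence queries. It can also be learned with no membership queries, by submitting each of the $n^{(1+o(1))(k-1)n}$ candidate languages in turn. The trade-off between these extremes has remained undetermined. In particular, it was not known whether polynomially many extra equivalence queries can make the number of membership queries subquadratic.

We show that a learner with $o(kn^2)$ membership queries and polynomial-size hypotheses needs $n^{(1-o(1))(k-1)n}$ equivalence queries. Exhaustive search is therefore optimal throughout the subquadratic range, including the leading constant in the exponent. The bound is unconditional, and it holds for randomized learners whose hypotheses are nondeterministic or weighted automata. For learners with $kn^{2-\Omega(1)}$ membership queries, it continues to hold with hypotheses of size $2^{n^{o(1)}}$.

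## 1 Introduction

Suppose you must draw the state diagram of a sealed vending machine. You can press a sequence of buttons and see whether a drink comes out, but every such trial takes an afternoon. You can also send a proposed diagram to the manufacturer, who either confirms it or names a button sequence on which it is wrong. Messages cost almost nothing, although the manufacturer makes no effort to be helpful. How many trials can you save by sending more diagrams? Does it help to send diagrams much larger than the machine? If you cannot afford the usual number of trials, is there anything better than sending every possible diagram?

This is the query model of Angluin (1987). The machine is a deterministic finite automaton (DFA), a trial is a *membership query*, and a proposed diagram is an *equivalence query*. Rivest and Schapire (1993) learn any DFA with $n$ states over $k$ letters from $n$ equivalence queries and $O(kn^2+n\log m)$ membership queries, where $m$ is the length of the longest counterexample. Later algorithms have the same bound (Isberner et al., 2014; Vaandrager et al., 2022). Neither kind of query suffices on its own for polynomial learning (Angluin, 1981, 1990).

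At what rate can one kind of query be exchanged for the other? Spending membership queries to save equivalence queries was studied by Balcázar et al. (1994) and Bshouty et al. (1996). To our knowledge, the opposite exchange has remained open, even for learners with polynomially many equivalence queries.

In this paper we settle that exchange. Let $EQ(n,k,s,M)$ be the number of equivalence queries needed by the best randomized learner that makes at most $M$ membership queries and uses hypotheses with at most $s$ states. Section 2 defines the model. Section 3 builds a family of hard automata and a game that tracks what a learner finds out about them. Section 4 proves our main result.

**Theorem 1.** *For every $d\ge1$ and $\eta\in(0,1)$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$, $k\ge2$, $n\le s\le n^d$ and $0\le M\le\delta kn^2$,*
$$n^{(1-\eta)(k-1)n}\;\le\;EQ(n,k,s,M)\;\le\;n^{(1+\eta)(k-1)n}.$$

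The lower bound relies only on counterexamples of length at most $kn^2$. Against the teacher in our proof, the Rivest–Schapire algorithm succeeds with $O(kn^2)$ membership queries and $n$ equivalence queries. A constant factor in the membership budget thus separates linearly many equivalence queries from almost exhaustive search.

Section 5 draws consequences, and Section 6 treats hypotheses of superpolynomial size. Our contributions are the following.

- We determine $\log EQ(n,k,s,M)$ up to a factor $1+o(1)$ for all $M=o(kn^2)$ and all polynomial $s\ge n$.
- We prove, without any complexity assumption, that every polynomial-time learner with automata as hypotheses makes $\Omega(kn^2)$ membership queries, for alphabets of polynomial size.
- We obtain the exact leading exponent for learning DFAs from equivalence queries alone, sharpening the superpolynomial bound of Angluin (1990).
- We extend the trade-off to hypotheses of size $2^{n^\theta}$ for every $\theta<1/2$.

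## 2 Formal Setup

### 2.1 Basic Definitions

Let $\Sigma$ be an alphabet of size $k\ge2$. The *target* is a language $L\subseteq\Sigma^*$ accepted by a complete DFA with at most $n$ states.

A *hypothesis* $H$ of size $s$ consists of a field $\mathbb K$, a row vector $\alpha\in\mathbb K^s$, a column vector $\omega\in\mathbb K^s$, and a matrix $H_x\in\mathbb K^{s\times s}$ for each letter $x$. For a word $z=x_1\cdots x_m$, put $H_z=H_{x_1}\cdots H_{x_m}$. The hypothesis accepts $z$ if $\alpha H_z\omega\ne0$. Deterministic and nondeterministic automata with $s$ states are special cases: take $\mathbb K=\mathbb Q$ and count accepting paths.

#### 2.1.1 Query Setting

The learner knows $n$ and $\Sigma$ and has unlimited computing power. In each round it makes one of two queries.

1. In a *membership query*, it names a word and is told whether the word lies in $L$.
2. In an *equivalence query*, it submits a hypothesis $H$. The teacher answers "yes" if $H$ accepts exactly $L$. Otherwise the teacher returns a *counterexample* of its choice, that is, a word on which $H$ and $L$ disagree.

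The learner *succeeds* when an equivalence query is answered "yes". A learner that announces its final DFA without checking it can be brought into this form with one more equivalence query.

#### 2.1.2 Equivalence-Query Bound

We define $EQ(n,k,s,M)$ as the least $E$ for which some randomized learner has the following two properties. It makes at most $M$ membership queries and at most $E$ equivalence queries, all with hypotheses of size at most $s$. For every target and every teacher, it succeeds with probability at least $2/3$.

### 2.2 Relation to Previous Literature

The closest lower bounds are of two kinds. Balcázar et al. (1997) bound a combination of the two query counts from below, and Kruger et al. (2023) improve their bound. Such bounds stop constraining the membership queries once a large enough polynomial number of equivalence queries is allowed. Angluin (1990) rules out every polynomial number of equivalence queries, but for learners without membership queries. Balcázar et al. (1994) give further lower bounds on membership queries and on alternations between the two query types. None of these results shows that quadratically many membership queries are needed when equivalence queries are plentiful. General bounds in terms of Littlestone and consistency dimensions, with an application to DFAs, are given by Chase and Freitag (2020).

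Our proof uses several known ideas. A counterexample that is valid for nearly every target is an *approximate fingerprint* in the sense of Angluin (1990). We follow her approach of obtaining one by splicing accepted words in many places. The mixers of Section 3.1 are iterated ciphers in the style of Even and Mansour (1997), and cubing as a round function appears in Albrecht et al. (2016).

Letting an adversary disclose more than it was asked is a standard device. It is, for example, the adversary's move in the labelling game of Devulapalli and Hanneke (2024). Our leaf count is a weighted relative of the size bound for low-rank decision trees (Ehrenfeucht and Haussler, 1989), with weights of the kind used for spread families (Frankston et al., 2021).

The new ingredient is a single family of automata with three properties. It is almost as large as the class of all DFAs, on a logarithmic scale. It resists quadratically many membership queries. Finally, each polynomial-size hypothesis has a fingerprint that fails on only $2^{O(kn)}$ of its members.

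## 3 Disclosure Game

### 3.1 Mixers

Let $\rho_1,\dots,\rho_{t-1}$ be permutations of $\mathbb Z_w$, and let $T_y$ denote the shift $v\mapsto v+y$. For $u\in\mathbb Z_w^t$ define the permutation
$$\sigma_u=T_{u_t}\circ\rho_{t-1}\circ T_{u_{t-1}}\circ\cdots\circ\rho_1\circ T_{u_1}.$$

**Definition 2 (Mixer).** For $F\ge1$, the permutations $\rho_1,\dots,\rho_{t-1}$ form a *$(w,t,F)$-mixer* if $\sigma_u$ and $\sigma_{u'}$ agree on at most $F$ points whenever $u\ne u'$.

**Lemma 3.**

*(a) If $w$ is a prime with $w\equiv2\pmod 3$, there is a $(w,t,3^{t-1})$-mixer for every $t\ge1$.*

*(b) If $w\ge2$, $t\ge 1$ and $w\ge12t\log_2w$, there is a $(w,t,9t\log_2w)$-mixer.*

The proof is in Appendix A.

### 3.2 The Hard Automata

Fix a $(w,t,F)$-mixer and an integer $r\ge2$ with
$$7r^2tw\le n.\tag{1}$$
Write $\Sigma=\{a\}\cup B$ with $|B|=k-1$, and set
$$C=\left\lfloor\frac{n-1-(2rt+2)w}{(r+1)w}\right\rfloor,\qquad N=r(k-1)Cw.$$
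We have $(r+1)Cw\ge n-1-(2rt+r+3)w\ge n-7rtw\ge(1-1/r)n$. Hence $C\ge1$ and
$$(1-2/r)(k-1)n\;\le\;N\;\le\;(k-1)n.\tag{2}$$

A *key* is a pair $\kappa=(c,b)\in\mathbb Z_C\times B$. A *table* $Y$ consists of a permutation $Y_{j,\kappa}$ of $\mathbb Z_w$ for each $j\in\{1,\dots,r\}$ and each key $\kappa$. We identify a table with the set of its $N$ *entries* $(j,\kappa,i,v)$, where such an entry means $Y_{j,\kappa}(i)=v$. A *partial table* is a subset of some table. The number of tables is
$$(w!)^{N/w}\ge(w/e)^N.\tag{3}$$
By convention, $Y_{0,\kappa}$, $Y_{r+1,\kappa}$, $\rho_0$ and $\rho_t$ are the identity.

Each table defines a DFA $\mathcal A_Y$. It has a rejecting sink and a sequence of layers in the order
$$\text{entry},\ \text{selector }0,\ \text{mixer }1,\ \text{selector }1,\ \dots,\ \text{mixer }r,\ \text{selector }r,\ \text{exit}.$$
Each mixer stands for $2t$ layers: forward layers $1,\dots,t$, followed by backward layers $t,\dots,1$. Every state in a layer carries a value $v\in\mathbb Z_w$. A selector state also carries a counter $c\in\mathbb Z_C$, which is $0$ on entering the layer.

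| Layer | On $a$: stay in the layer | On $b\in B$: leave the layer |
|---|---|---|
| entry | $v\mapsto v+1$ | next layer, value $v$ |
| selector $j$ | $c\mapsto c+1$ | next layer, value $Y_{j+1,(c,b)}\big(Y_{j,(c,b)}^{-1}(v)\big)$ |
| forward $l$ | $v\mapsto v+1$ | next layer, value $\rho_l(v)$ |
| backward $l$ | $v\mapsto v-1$ | next layer, value $\rho_{l-1}^{-1}(v)$ |
| exit | $v\mapsto v-1$ | start state if $v=0$, otherwise the sink |

The start state is the entry state with value $0$, and it is the only accepting state. The number of states is $(r+1)Cw+(2rt+2)w+1\le n$.

Almost all states are selector states. A single selector transition undoes one hidden permutation and applies the next, so $r+1$ selectors store $r$ independent families of permutations. This is why $N$ comes close to $(k-1)n$.

### 3.3 Blocks and Witnesses

Let $D=2rt+r+3$ be the number of layers. A *block* is a word that contains exactly $D$ letters from $B$ and ends with one of them. Write $\#$ for a letter of $B$ whose identity does not matter, and put
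$$\langle(c,b)\rangle=a^cb,\qquad \mathrm{fw}(u)=a^{u_1}\#\cdots a^{u_t}\#,\qquad \mathrm{bw}(u)=a^{u_t}\#\cdots a^{u_1}\#.$$
Read exponents modulo $w$, or modulo $C$ inside keys. Then every block has the form
$$\beta=a^i\#\ \langle\kappa_0\rangle\ \mathrm{fw}(u^1)\,\mathrm{bw}(\bar u^1)\ \langle\kappa_1\rangle\ \cdots\ \mathrm{fw}(u^r)\,\mathrm{bw}(\bar u^r)\ \langle\kappa_r\rangle\ a^{i'}\#.$$

On this block, mixer $j$ applies the permutation $\tau_j=\sigma_{\bar u^j}^{-1}\circ\sigma_{u^j}$, which does not depend on $Y$. Put $i_0=i$, and for $j=1,\dots,r$ define $v_j$ and $i_j$ by
$$Y_{j,\kappa_{j-1}}(i_{j-1})=v_j,\qquad Y_{j,\kappa_j}(i_j)=\tau_j(v_j).\tag{4}$$
When $\mathcal A_Y$ reads $\beta$ from the start state, it enters mixer $j$ with value $v_j$ and enters the exit layer with value $i_r$. If $i_r=i'$, it returns to the start state, and we say that $\beta$ *passes* under $Y$. Otherwise it falls into the sink, and $\beta$ *fails*.

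Every word splits uniquely into blocks followed by a *tail* with fewer than $D$ letters from $B$. The word is accepted exactly when all its blocks pass and its tail is $a^h$ for a multiple $h\ge0$ of $w$.

Call stage $j$ of $\beta$ *idle* if $\kappa_{j-1}=\kappa_j$ and $u^j=\bar u^j$, and *active* otherwise. At an idle stage, $i_j=i_{j-1}$ for every table.

**Definition 4 (Witness).** If $\beta$ passes under $Y$, let $W(\beta,Y)$ be the set of entries that appear in (4) at the active stages. A *witness* of $\beta$ is a set of this form.

A block passes under every table that contains one of its witnesses.

### 3.4 Disclosure Trees

Fix a map $z$ from hypotheses to words, and fix a deterministic learner. We stop the learner if it has no next query, or if it is about to exceed $M$ membership queries or $E$ equivalence queries. The *disclosure game* on a table $Y$ starts with $P=\emptyset$ and proceeds as follows.

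1. When the learner submits a hypothesis $H$, it receives $z(H)$, whether or not this is a counterexample.
2. When the learner asks about a word, its blocks are examined from left to right. A block is skipped if $P$ contains one of its witnesses. Otherwise it is *tested*.
   - If the tested block $\beta$ fails under $Y$, the query is answered "no".
   - If it passes, $W(\beta,Y)$ is added to $P$ and the examination continues.
3. If no block fails, the query is answered according to its tail.

Throughout the game $P\subseteq Y$, and all membership queries are answered correctly.

The *outcome* of a test is either "fail" or the disclosed witness. The outcomes so far determine $P$, all answers given to the learner, and the next block to be tested. The outcome sequences produced by all tables therefore form a rooted tree, which we call the *disclosure tree*. Each leaf $\ell$ determines a final partial table $P_\ell$ and a list of at most $E$ submitted hypotheses.

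## 4 Main Results

Theorem 1 follows from the more precise statement below. We keep the parameters of Section 3.2 and put
$$\Gamma=e^{10r^2},\qquad R=e^{4r},\qquad\lambda=R/w,\qquad\gamma=\Gamma F/w.$$
Given a map $z$, the *$z$-teacher* answers a hypothesis $H$ with $z(H)$ whenever this word is a counterexample. Otherwise it answers "yes" or returns a shortest counterexample, as appropriate.

**Theorem 5.** *Suppose that*
$$s^2<w^t,\qquad\Gamma F\le w,\qquad M\le\frac{Nw}{\Gamma F},\qquad E\le\Big(\frac{w^{1-1/r}}{F}\Big)^N.$$
*Then there is a map $z$ from hypotheses of size at most $s$ to words of length at most $kn^2$ with the following property. Let $Y$ be a uniformly random table. Let a randomized learner make at most $M$ membership queries and $E$ equivalence queries, of size at most $s$, to the $z$-teacher for $\mathcal A_Y$. With probability at least $1-2e^{-N}$, the word $z(H)$ is a counterexample to every hypothesis $H$ that it submits. In particular, the learner succeeds with probability at most $2e^{-N}$.*

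We begin by constructing $z$.

**Lemma 6.** *Suppose $s^2<w^t$. For every hypothesis $H$ of size at most $s$, there is a word $z(H)$ of length at most $kn^2$ on which $H$ disagrees with $\mathcal A_Y$ for all but at most $F^N$ tables $Y$.*

**Proof.** In this proof $\#$ is one fixed letter of $B$, and exponents are least nonnegative residues. The $w^t$ matrices $H_{\mathrm{fw}(u)}$ lie in a space of dimension at most $s^2<w^t$. Hence there are $u^*\in\mathbb Z_w^t$ and scalars $\mu_u$ with
$$H_{\mathrm{fw}(u^*)}=\sum_{u\ne u^*}\mu_u\,H_{\mathrm{fw}(u)}.\tag{5}$$

For each of the $N$ triples $p=(j,\kappa,i)$ and each $u\in\mathbb Z_w^t$, let $\beta_p(u)$ be the following block. Its first and last exponents are both $i$, and all its keys equal $\kappa$. Stage $j$ has $(u^j,\bar u^j)=(u,u^*)$, and every other stage has both vectors equal to zero. The other stages are idle, so (4) shows that $\beta_p(u)$ passes under $Y$ exactly when
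$$\sigma_u\big(Y_{j,\kappa}(i)\big)=\sigma_{u^*}\big(Y_{j,\kappa}(i)\big).\tag{6}$$

Order the triples arbitrarily and form the concatenation $z^+=\prod_p\beta_p(u^*)$. Every $\mathcal A_Y$ accepts $z^+$. If $H$ rejects it, take $z(H)=z^+$.

Otherwise $\alpha H_{z^+}\omega\ne0$. Substitute (5) at the distinguished stage of each of the $N$ blocks and expand the product. This writes $\alpha H_{z^+}\omega$ as a linear combination of numbers $\alpha H_{z^-}\omega$, where $z^-=\prod_p\beta_p(u_p)$ and $u_p\ne u^*$ for every $p$. At least one of these numbers is nonzero. Take the corresponding word as $z(H)$, so that $H$ accepts it.

If $\mathcal A_Y$ also accepts this word, then (6) holds with $u=u_p$ for every $p$. By the mixer property, this leaves at most $F$ possibilities for each of the $N$ values $Y_{j,\kappa}(i)$. So at most $F^N$ tables agree with $H$ on $z(H)$.

Finally, each of these blocks spends at most $C$ letters in a selector and at most $w$ letters in any other layer. Its length is therefore at most $n$, and $|z(H)|\le Nn\le kn^2$. ∎

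The next lemma controls membership queries. It holds for every partial table, including those in which some permutations are known completely.

**Lemma 7.** *Suppose $F\le w$. Let $P$ be a partial table that contains no witness of the block $\beta$. Let $\mathcal W$ be the set of witnesses $W(\beta,Y)$ over all tables $Y\supseteq P$ under which $\beta$ passes. Then*
$$\sum_{W\in\mathcal W}\lambda^{|W\setminus P|}\le\gamma.$$

**Proof.** Call an entry *old* if it lies in $P$, and *new* otherwise. For a given witness, call an active stage $j$ a *loop* if its two entries in (4) coincide. At a loop we have $\kappa_{j-1}=\kappa_j$, $i_j=i_{j-1}$ and $\tau_j(v_j)=v_j$. Since the stage is active, $u^j\ne\bar u^j$, so $\tau_j$ has at most $F$ fixed points. Any other active stage contributes two distinct entries. Entries of different stages are distinct because their first coordinates differ.

The *type* of a witness records, for each active stage, whether it is a loop and which of its entries are new. There are at most $6^r$ types. Fix a type with $f$ new entries outside loops and $g$ new entries in loops. Its witnesses satisfy $|W\setminus P|=f+g$, and $1\le f+g\le2r$. We count these witnesses.

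Idle stages and loops leave the index $i_j$ unchanged. The remaining stages $j_1<\dots<j_q$ therefore form a chain
$$i\to v_{j_1}\to i_{j_1}\to v_{j_2}\to\cdots\to v_{j_q}\to i_{j_q}=i',$$
in which each arrow uses one entry of (4). If that entry is old, either end of the arrow determines the other. This holds because $P$ is a partial injection for each pair $(j,\kappa)$, and $\tau_j$ is a fixed bijection.

If $f=0$, there is at most one chain. If $f\ge1$, start at $i$ and choose the right ends of the first $f-1$ new arrows, in at most $w^{f-1}$ ways. This determines the chain up to the left end of the last new arrow. Walking backwards from $i'$ along old arrows determines the rest.

Once the chain is fixed, the index at every loop is known. An old loop entry is then determined by $P$. A new loop entry has at most $F$ possibilities, since its value is a fixed point of $\tau_j$.

The type thus contributes at most $w^{\max\{f-1,0\}}F^g(R/w)^{f+g}$ to the sum. For $f\ge1$ this equals $R^{f+g}(F/w)^g/w$. For $f=0$ it equals $R^g(F/w)^g$, with $g\ge1$. Both are at most $R^{2r}F/w$, because $1\le F\le w$. Summing over types gives at most $6^re^{8r^2}F/w\le\gamma$. ∎

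**Lemma 8.** *Suppose $F\le w$. In every disclosure tree,*
$$\sum_{\text{leaves }\ell}\lambda^{|P_\ell|}\le(1+\gamma)^{M+N}.$$

**Proof.** A failed test ends a membership query, so a path contains at most $M$ failed tests. A passed test strictly enlarges $P$, so a path contains at most $N$ passed tests. The tree therefore has depth at most $M+N$.

Give weight $\lambda^{|P|}$ to a node whose current partial table is $P$. An internal node has at most one child for the outcome "fail", and that child has the same weight. Its other children correspond to distinct witnesses $W(\beta,Y)$ with $Y\supseteq P$. By Lemma 7, their total weight is at most $\gamma\lambda^{|P|}$.

The children of a node thus weigh at most $1+\gamma$ times as much as the node. The claim follows by induction on the height, since the root has weight $1$. ∎

**Proof of Theorem 5.** Take $z$ from Lemma 6. By conditioning on the learner's coins, we may assume that it is deterministic. The assumptions give $\gamma\le1$, $\gamma M\le N$ and $R\le\Gamma\le w$. Hence $\lambda\le1$, and Lemma 8 yields
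$$\sum_\ell\lambda^{|P_\ell|}\le e^{2N}.\tag{7}$$

Call a table $Y$ *exposed* if, against the $z$-teacher for $\mathcal A_Y$, the learner submits some $H$ for which $z(H)$ is not a counterexample. Up to the first such submission, the interaction coincides with the disclosure game on $Y$. That hypothesis therefore appears in the list of the leaf reached by $Y$. By Lemma 6, each leaf is reached by at most $EF^N$ exposed tables.

Call a leaf *heavy* if $|P_\ell|\ge N/r$, and *light* otherwise. A table reaching $\ell$ contains $P_\ell$, so at most $w^{N-|P_\ell|}$ tables reach $\ell$. By (7), the number of tables reaching heavy leaves is at most
$$w^N\sum_{\ell\text{ heavy}}\lambda^{|P_\ell|}R^{-|P_\ell|}\;\le\;w^N\,e^{2N}\,R^{-N/r}\;=\;e^{-2N}w^N.$$

A light leaf has weight at least $\lambda^{N/r}=e^{4N}w^{-N/r}$. By (7), there are at most $e^{-2N}w^{N/r}$ light leaves. The number of exposed tables reaching them is at most
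$$e^{-2N}w^{N/r}\cdot EF^N\le e^{-2N}w^N.$$

In total, at most $2e^{-2N}w^N$ tables are exposed. By (3), this is at most a fraction $2e^{-N}$ of all tables. ∎

**Proof of Theorem 1.** For the upper bound, submit a minimal DFA for each possible target in turn. By Lemma 11 in Appendix B, there are at most $n^2(2e)^nn^{(k-1)n}$ targets. For large $n$ this is at most $n^{(1+\eta)(k-1)n}$.

For the lower bound, set
$$r=\lceil4/\eta\rceil,\qquad t=\lfloor2d\rfloor+1,\qquad F=3^{t-1},\qquad\delta=\frac{1}{56r^2t\,\Gamma F}.$$
For large $n$, the prime number theorem for arithmetic progressions gives a prime $w\equiv2\pmod3$ with
$$\frac{n}{14r^2t}\le w\le\frac{n}{7r^2t}.$$
So (1) holds, and Lemma 3(a) supplies a $(w,t,F)$-mixer.

We check the assumptions of Theorem 5 for $n$ large in terms of $d$ and $\eta$ alone. Since $t>2d$, we have $w^t>n^{2d}\ge s^2$. Also $w\ge\Gamma F$. By (2) and $r\ge4$ we have $N\ge kn/4$, so $M\le\delta kn^2\le Nw/(\Gamma F)$. Finally $w^{1-1/r}/F\ge n^{1-2/r}$, and (2) gives
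$$\Big(\frac{w^{1-1/r}}F\Big)^N\ge n^{(1-2/r)^2(k-1)n}\ge n^{(1-\eta)(k-1)n}.$$

A learner with at most $n^{(1-\eta)(k-1)n}$ equivalence queries therefore succeeds on a random $\mathcal A_Y$ with probability at most $2e^{-kn/4}<2/3$. The same bound then holds for some fixed $Y$. ∎

## 5 Examples and Learnability Gaps

**Example 1: Equivalence queries only.** Taking $M=0$ in Theorem 1 gives, for every polynomial $s\ge n$,
$$\log EQ(n,k,s,0)=(1+o(1))(k-1)\,n\log n.$$
The upper bound comes from a deterministic learner that submits only DFAs with at most $n$ states and never reads a counterexample. Neither randomness nor polynomially larger nondeterministic hypotheses improve its leading exponent.

**Example 2: Polynomial-time learners.** Call a learner *polynomial-time* if it writes out its hypotheses explicitly and, at every moment, its running time is bounded by a fixed polynomial in $n$, $k$ and the length of the longest counterexample received so far.

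**Corollary 9.** *Let $k\le n^{O(1)}$. Every randomized polynomial-time learner that succeeds with probability at least $2/3$ makes $\Omega(kn^2)$ membership queries, with probability at least $1/2$, for some target and teacher.*

**Proof.** There is a constant $d$ such that, as long as all counterexamples have length at most $kn^2$, the learner submits at most $n^d$ hypotheses, each of size at most $n^d$. Take the parameters from the proof of Theorem 1 with this $d$ and $\eta=1/2$. Stop the learner when it is about to break one of these two limits or to exceed $\delta kn^2$ membership queries.

By Theorem 5, with probability at least $1-2e^{-N}$, every equivalence query of the stopped learner is answered by a counterexample of length at most $kn^2$. On this event, only the membership limit can have stopped it. So the original learner either exceeds that limit or does not succeed. On a random target, it therefore exceeds the limit with probability at least $2/3-2e^{-N}\ge1/2$. The same holds for some fixed target. ∎

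### 5.1 Learnability Gaps

Each of the three restrictions in Theorem 1 is needed.

- **Subquadratic vs. quadratic membership budgets.** With $O(kn^2)$ membership queries, $n$ equivalence queries suffice against every teacher whose counterexamples have length at most $2^{kn}$ (Rivest and Schapire, 1993). This covers the $z$-teacher. That algorithm submits DFAs with at most $n$ states, and two inequivalent such DFAs differ on a word shorter than $n^2$.
- **Bounded vs. unbounded hypotheses.** With no size limit, the Halving algorithm (Littlestone, 1988) needs $O(kn\log n)$ equivalence queries and no membership queries.
- **Adversarial vs. benign counterexamples.** Polynomially many equivalence queries suffice on their own if counterexamples are least in length-lexicographic order (Ibarra and Jiang, 1991). The same holds in expectation if they are drawn at random from a known distribution (Angluin and Dohrn, 2017).

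## 6 Superpolynomial Hypotheses

Theorem 5 restricts the hypothesis size only through the condition $s^2<w^t$. Using the mixers of Lemma 3(b), we can let $t$ grow polynomially with $n$.

**Theorem 10.** *Let $0<\theta<1/2$ and $0<\eta<1-2\theta$. For all sufficiently large $n$, all $k\ge2$, $n\le s\le2^{n^\theta}$ and $M\le kn^{2-2\theta-\eta}$,*
$$EQ(n,k,s,M)\ge n^{(1-2\theta-\eta)(k-1)n}.$$

**Proof.** Set
$$r=\lceil4/\eta\rceil,\qquad t=\lceil n^\theta\rceil,\qquad w=\Big\lfloor\frac{n}{7r^2t}\Big\rfloor,\qquad F=9t\log_2w.$$
Then (1) holds, $w=\Theta(n^{1-\theta})$ and $F=\Theta(n^\theta\log n)$, with constants depending only on $\theta$ and $\eta$. Since $\theta<1/2$, for large $n$ Lemma 3(b) applies and $\Gamma F\le w$. Also $w^t>4^t\ge s^2$.

By (2),
$$\frac{Nw}{\Gamma F}=\Omega\Big(\frac{kn^{2-2\theta}}{\log n}\Big),$$
which exceeds $M$ for large $n$. Finally, $w^{1-1/r}/F\ge n^{1-2\theta-2/r}$ for large $n$, and this exponent is positive. Hence
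$$\Big(\frac{w^{1-1/r}}F\Big)^N\ge n^{(1-2\theta-2/r)(1-2/r)(k-1)n}\ge n^{(1-2\theta-\eta)(k-1)n}.$$
Theorem 5 now gives the claim. ∎

Letting $\theta$ and $\eta$ tend to $0$ shows that $\log EQ(n,k,s,M)=(1+o(1))(k-1)n\log n$ whenever $n\le s\le2^{n^{o(1)}}$ and $M\le kn^{2-\Omega(1)}$. We do not know whether the dependence on $\theta$ in Theorem 10 is tight.

**Open Problem 1.** For fixed $\theta>0$, how many membership queries are needed with polynomially many equivalence queries and hypotheses of size $2^{n^\theta}$?

## References

M. Albrecht, L. Grassi, C. Rechberger, A. Roy, and T. Tiessen. MiMC: Efficient encryption and cryptographic hashing with minimal multiplicative complexity. *ASIACRYPT*, 2016.

D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51, 1981.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

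D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.

D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.

J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12, 1994.

J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. Algorithms for learning finite automata from queries: A unified view. In *Advances in Algorithms, Languages, and Complexity*, 1997.

N. H. Bshouty, S. A. Goldman, T. R. Hancock, and S. Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences*, 52, 1996.

H. Chase and J. Freitag. Bounds in query learning. *COLT*, 2020.

P. Devulapalli and S. Hanneke. The dimension of self-directed learning. *ALT*, 2024.

M. Domaratzki, D. Kisman, and J. Shallit. On the number of distinct languages accepted by finite automata with $n$ states. *Journal of Automata, Languages and Combinatorics*, 7, 2002.

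A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82, 1989.

S. Even and Y. Mansour. A construction of a cipher from a single pseudorandom permutation. *Journal of Cryptology*, 10, 1997.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

O. H. Ibarra and T. Jiang. Learning regular languages from counterexamples. *Journal of Computer and System Sciences*, 43, 1991.

M. Isberner, F. Howar, and B. Steffen. The TTT algorithm: A redundancy-free approach to active automata learning. *Runtime Verification*, 2014.

L. Kruger, B. Garhewal, and F. Vaandrager. Lower bounds for active automata learning. *ICGI*, PMLR 217:157–180, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

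R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103, 1993.

F. Vaandrager, B. Garhewal, J. Rot, and T. Wißmann. A new approach for active automata learning based on apartness. *TACAS*, 2022.

## Appendix A. Proof of Lemma 3

**(a)** Let every $\rho_l$ be the map $v\mapsto v^3$. It is a permutation because $\gcd(3,w-1)=1$. Each $\sigma_u$ is then given by a monic polynomial of degree $3^{t-1}$ over $\mathbb Z_w$.

We show by induction on $t$ that distinct vectors give distinct polynomials. This is clear for $t=1$. For $t>1$, write $\sigma_u=g^3+u_t$ and $\sigma_{u'}=h^3+u'_t$, where $g$ and $h$ are the polynomials of the first $t-1$ coordinates. If the two polynomials are equal, then
$$(g-h)(g^2+gh+h^2)=u'_t-u_t.$$
The second factor has leading coefficient $3\ne0$ and positive degree. Hence $g=h$ and $u_t=u'_t$, and induction gives $u=u'$.

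For $u\ne u'$, the difference $\sigma_u-\sigma_{u'}$ is therefore a nonzero polynomial of degree at most $3^{t-1}$. It has at most that many roots.

**(b)** Choose the $\rho_l$ independently and uniformly at random, and put $f=\lceil2t\log_2w\rceil$. The assumptions force $w\ge64$, so $12\le f\le3t\log_2w\le w/4$.

Fix $u\ne u'$, and let $l$ be the last coordinate in which they differ. After the $l$-th shift, $\sigma_u$ and $\sigma_{u'}$ apply the same bijections. If $l=1$, they therefore agree nowhere. If $l\ge2$, they agree at $v$ exactly when
$$\rho_{l-1}(g(v))-\rho_{l-1}(h(v))=u'_l-u_l\ne0,\tag{8}$$
where $g$ and $h$ are the permutations defined by the first $l-1$ coordinates of $u$ and $u'$. These depend only on $\rho_1,\dots,\rho_{l-2}$, on which we now condition.

Every solution of (8) has $g(v)\ne h(v)$. The pair $\{g(v),h(v)\}$ meets the corresponding pair of at most two other points. So any $3f$ solutions include $f$ whose pairs are disjoint.

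Fix $f$ points whose pairs are disjoint two-element sets, and expose $\rho_{l-1}$ one pair at a time. Given the earlier values and the image of the first element of a pair, the image of the second satisfies (8) with probability at most $1/(w-2f+1)\le2/w$. Hence (8) has at least $3f$ solutions with probability at most
$$\binom wf\Big(\frac2w\Big)^f\le\Big(\frac{2e}f\Big)^f\le2^{-f}\le w^{-2t}.$$
There are fewer than $w^{2t}$ pairs $u\ne u'$. Some choice of the permutations therefore gives fewer than $3f\le9t\log_2w$ agreements for every pair. ∎

## Appendix B. The Number of Targets

The following estimate is standard; see Domaratzki et al. (2002) for sharper ones.

**Lemma 11.** *At most $n^2(2e)^nn^{(k-1)n}$ languages over $k$ letters are accepted by DFAs with at most $n$ states.*

**Proof.** There are $2^jj^{kj}$ DFAs on the states $\{1,\dots,j\}$ with start state $1$. A language whose minimal DFA has $j$ states is accepted by at least $(j-1)!$ of them. Indeed, all states of the minimal DFA are reachable, so different numberings of the non-start states give different transition tables. Using $j!\ge(j/e)^j$, the number of languages is at most
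$$\sum_{j=1}^n\frac{2^jj^{kj}}{(j-1)!}\le\sum_{j=1}^nj\,(2e)^jj^{(k-1)j}\le n^2(2e)^nn^{(k-1)n}.\qquad∎$$
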